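\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\etal{{\em et al.}}
\def\cal{\mathcal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}
\pagestyle{headings}
\title{Interacting TCP Flows: Only Linear Networks and Stars Are Locally Stable for All Monotone Loss Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Topologies for Interacting TCP Flows}
\institute{}
\maketitle

\begin{abstract}
The mean-field model of Graham and Robert for permanent TCP connections is considered. The loss rate of each class is an arbitrary positive, regular and non-decreasing function of the loads along its route, and several classes may share a route. The connected topologies on which the equilibrium is locally stable for all values of the parameters are determined: they are the linear networks and the stars. On every other connected topology, suitable parameters give an unstable equilibrium and any prescribed number of coexisting oscillating regimes, although the model has neither delays nor queues. The network with $N$ connections stays in each regime for a time exponential in $N$. This occurs in particular on trees and rings whose equilibrium is known to be unique. The main tool is a proof that the frequency response of a population of TCP connections lies in one quadrant of the complex plane.
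\end{abstract}

\section{Introduction}

A TCP connection raises its throughput linearly and cuts it by a constant factor at each loss. Losses become more frequent when the nodes of its route are loaded, so the connections of a network regulate one another. A basic question is whether this regulation leads to a steady allocation of bandwidth.

Graham and Robert~\cite{GR} gave a Markovian model of this interaction and obtained its mean-field limit. The invariant distributions of the limit correspond to the solutions of a finite dimensional fixed point equation. Graham, Robert and Verloop~\cite{GRV} then looked for topologies on which this equation has a single solution for all non-decreasing loss rates. They proved that rooted trees, linear networks and rings with routes of two nodes have this property. Their aim was to exclude a network that moves between several stable states, as some loss networks do, see Antunes \etal~\cite{AFRT}.

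Counting fixed points does not settle this, since a unique equilibrium may be unstable. In this paper the question is asked for the dynamics itself: on which topologies does monotonicity of the loss rates guarantee a locally stable equilibrium? When several classes are allowed on a route, the answer for a connected topology is as follows.
\begin{itemize}
\item On a {\em linear network} (one route contains all nodes and the other routes are disjoint) and on a {\em star} (each node lies on all routes or on only one), the equilibrium is unique and locally exponentially stable. The interaction may be arbitrarily strong.
\item On {\em any other} topology, there are parameters for which an equilibrium is unstable and any given number of oscillating regimes coexist. With $N$ connections, each of them lasts for a time exponential in $N$.
\end{itemize}
Of the three families of~\cite{GRV}, only the linear networks are therefore always stable. Multi-stability already occurs on a tree made of four nodes in a row, with one class per route and a unique fixed point.

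In the differential equations of Kelly \etal~\cite{KMT}, all users add up the same node prices and every topology is stable. Wen and Arcak~\cite{WA} explain this by passivity. Tang \etal~\cite{TWLC} show that several equilibria can appear when users perceive congestion differently. Oscillations of TCP have been traced to delayed feedback by Baccelli \etal~\cite{BMR} and to the dynamics of queues by Andrews and Slivkins~\cite{AS}; both mechanisms are absent here. For best-response dynamics in games, networks with fast and slow users in which a cycle coexists with a unique equilibrium are given in~\cite{BR}. The convergence of one stochastic TCP connection is studied by Chafa\"\i\ \etal~\cite{CMP}, Bardet \etal~\cite{BCGMZ} and Monmarch\'e~\cite{M1}. A mean-field version with weak interaction is treated in~\cite{M2}.

The state of a class is a probability distribution, and the main difficulty is to control its response to a varying loss rate. Theorem~\ref{thQ} shows that the phase lag of this response lies between $0$ and $\pi/2$, at all frequencies and for every decrease factor. In the language of control theory, the response is both positive real and negative imaginary~\cite{LP}. The reduction of a McKean--Vlasov equation to a Volterra equation, and then to the zeros of a Laplace transform, follows the work of Cormier~\cite{C} and Cormier \etal~\cite{CTV} on neurons. The oscillations are controlled by classical averaging~\cite{SVM}.

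Section~\ref{secModel} gives the model and the results. Section~\ref{secOne} studies a single class, and Section~\ref{secCrit} derives a stability criterion. Linear networks and stars are treated in Section~\ref{secLin}, all other topologies in Section~\ref{secOther}, and finite networks in Section~\ref{secFinite}.

The stability obtained here is local. Global convergence on linear networks and stars is left open, as is the classification with exactly one class per route. The oscillations constructed have an amplitude that does not depend on $N$, but it is small compared with the mean load.

\section{The Fluid Model and the Main Results}\label{secModel}

\subsection*{Topologies and networks}
A {\em topology} is a set ${\cal T}$ of non-empty subsets of $\{1,\ldots,J\}$, called routes. Its incidence graph joins each node to the routes containing it. This graph is assumed to be connected, since different components do not interact. The indicator vector of a route $R$ is $\one_R\in\R^J$.

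The topology is {\em linear} if one route contains all nodes and the other routes are pairwise disjoint. It is a {\em star} if each node belongs either to all routes or to exactly one.

A {\em network on ${\cal T}$} has finitely many classes $1\le k\le K$. Class $k$ has a route $R_k\in{\cal T}$, a proportion $p_k>0$ of the connections, a growth rate $a_k>0$, a decrease factor $r_k\in(0,1)$ and a loss function $\beta_k:\R_+^J\to(0,\infty)$. The function $\beta_k$ is $C^1$, Lipschitz and non-decreasing, and it depends only on the coordinates in $R_k$.

In the finite network there are $N$ connections, $N_k$ of them in class $k$, with $N_k/N\to p_k$. The throughput $W_{i,k}$ of a connection grows at rate $a_k$ and jumps to $r_kW_{i,k}$ at rate $W_{i,k}\beta_k(U^N)$, where
\[
U^N(t)=\frac1N\sum_{k=1}^K\sum_{i=1}^{N_k}W_{i,k}(t)\,\one_{R_k}
\]
is the vector of loads.

\subsection*{The mean-field limit}
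In the limit, the throughput of a class $k$ connection has a law $\mu_k(t)$ and evolves with the generator
\begin{equation}\label{gen}
f\mapsto a_kf'(x)+\beta_k(u(t))\,x\,(f(r_kx)-f(x)),
\end{equation}
where
\begin{equation}\label{load}
u(t)=\sum_{k=1}^Kp_k\one_{R_k}\int x\,\mu_k(t)(dx).
\end{equation}
A {\em state} is a family $\mu=(\mu_k)$ of laws on $\R_+$ which integrate $e^{cx^2}$ for some $c>0$. There is a unique solution from each state~\cite[Theorem~4.2]{GR}. For a signed measure $\sigma$, set $\|\sigma\|_n=\int(1+x^n)\,|\sigma|(dx)$. The distance between states is $d(\mu,\mu')=\sum_k\|\mu_k-\mu'_k\|_2$.

The equilibria correspond to the solutions of
\begin{equation}\label{fp}
u=\sum_{k=1}^K\phi_k(u)\one_{R_k},\qquad \phi_k(u)=p_k\,m(r_k)\sqrt{a_k/\beta_k(u)},
\end{equation}
where $m(r)$ is the stationary mean of a connection with $a=\beta=1$, see~\cite{GR}. The right-hand side is bounded and continuous, so a solution exists by Brouwer's theorem.

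An equilibrium $\mu^*$, with load $u^*$, is {\em locally exponentially stable} if there are $C,\alpha>0$ such that $d(\mu(t),\mu^*)\le Ce^{-\alpha t}d(\mu(0),\mu^*)$ whenever $d(\mu(0),\mu^*)$ is small enough. It is {\em unstable} if, for some $\delta_0>0$, there are initial states arbitrarily close to $\mu^*$ for which $\sup_t|u(t)-u^*|>\delta_0$.

\subsection*{The classification}
\begin{theorem}\label{thMain}
Let ${\cal T}$ be a connected topology.
\begin{itemize}
\item[(a)] If ${\cal T}$ is linear or a star, every network on ${\cal T}$ has exactly one equilibrium, and it is locally exponentially stable.
\item[(b)] Otherwise, let $r\in(0,1)$ and $n\ge1$. There is a network on ${\cal T}$, with one or two classes on each route and $r_k=r$ for all $k$, which has an unstable equilibrium $u^*$ and $n$ oscillating regimes in the following sense. There are a node $j$, constants $\omega,t_0>0$ and non-empty open sets of states $O_1,\ldots,O_n$ such that every solution starting in $O_l$ satisfies
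\begin{equation}\label{osc}
|u_j(t)-u_j^*-l\cos\varphi(t)|\le 1/4,\qquad t\ge t_0,
\end{equation}
for an absolutely continuous function $\varphi$ with $\omega/2\le\varphi'\le2\omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thFinite}
Let the connections of the finite network start independently, with laws given by a state $\mu$. Each of the following events has probability at least $1-e^{-cN}$ for some $c>0$ and all large $N$.
\begin{itemize}
\item[(a)] In case (a) of Theorem~\ref{thMain}, for given $\epsilon>0$ and $\mu$ close enough to the equilibrium: $|U^N(t)-u^*|\le\epsilon$ for all $t\le e^{cN}$.
\item[(b)] For the network of case (b) and $\mu\in O_l$: $U^N$ satisfies~\eqref{osc}, with a random phase $\varphi$, for all $t_0\le t\le e^{cN}$.
\end{itemize}
\end{theorem}

\section{The Response of a Single Class}\label{secOne}

Fix $r\in(0,1)$ and set
\[
{\cal J}f(x)=x(f(rx)-f(x)),\qquad \Omega f=f'+{\cal J}f,\qquad \iota(x)=x.
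\]
Let $(P_t)$ be the semigroup of $\Omega$. Its invariant law has a continuous density $\pi$, which is positive on $(0,\infty)$ and has a Gaussian tail, see Dumas \etal~\cite{DGR}. Let $Y$ have this law and put $m=\E(Y)$. Invariance means that
\begin{equation}\label{inv}
\E f'(Y)=\E\bigl[Y(f(Y)-f(rY))\bigr],\qquad\text{that is,}\qquad \pi(x)=\int_x^{x/r}z\pi(z)\,dz.
\end{equation}
The first relation holds for $f$ in the space ${\cal S}$ of smooth functions on $\R_+$ whose derivatives of every order grow at most polynomially.

\subsection*{A varying loss rate}
Let $0<b_-\le1\le b_+$. For a measurable function $b:\R_+\to[b_-,b_+]$, let $P^b_{\tau,t}$ be the transition kernels of the generator $f'+b(t){\cal J}f$.

\begin{lemma}\label{lemHarris}
There are $C,\gamma>0$, depending only on $r$ and $b_\pm$, such that, for $1\le n\le4$ and any signed measure $\sigma$ of total mass zero,
\[
\|\sigma P^b_{\tau,t}\|_n\le Ce^{-\gamma(t-\tau)}\|\sigma\|_n .
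\]
\end{lemma}
\begin{proof}
For $V=1+x^n$ one has $V'+b{\cal J}V\le -V+C_1$ with a constant $C_1$. Hence
\begin{equation}\label{lyap}
P^b_{\tau,t}V\le e^{-(t-\tau)}V+C_1 .
\end{equation}
Choose $M$ with $\{V\le5C_1\}\subset[0,M]$, and $T>1$ with $r(M+T)<T-1$. A path from $x\le M$ with a single jump, after a time $y\in[1,T]$, is at $T+rx-(1-r)y$ after time $T$. So $P^b_{\tau,\tau+T}(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[r(M+T),T-1]$.

We use Harris' theorem in the form of Hairer and Mattingly~\cite[Theorem~1.3]{HM}. Suppose that $PV\le\lambda V+C_1$ with $\lambda<1$, and that $P(x,\cdot)$ has a common non-zero minorant on $\{V\le L\}$, with $L>2C_1/(1-\lambda)$. Then $P$ is a strict contraction on measures of mass zero for a norm $\int(1+cV)\,d|\sigma|$. The constant $c$ and the contraction factor depend only on $\lambda$, $C_1$, $L$ and the mass of the minorant. They are thus the same for all the kernels $P^b_{\tau,\tau+T}$, and the lemma follows by iteration. \qed
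\end{proof}

The measure $\pi{\cal J}$ has mass zero and finite moments. Define
\[
h(t)=-\pi{\cal J}P_t\iota,\qquad G(s)=\int_0^\infty e^{-st}h(t)\,dt .
\]
By~\eqref{inv}, $h(0)=1$. By Lemma~\ref{lemHarris}, $h^{(i)}(t)=-\pi{\cal J}P_t\Omega^i\iota$ is $O(e^{-\gamma t})$ for $0\le i\le3$. So $G$ is analytic for $\re s>-\gamma$, and three integrations by parts give
\begin{equation}\label{asym}
G(s)=s^{-1}+O(|s|^{-2}),\qquad G'(s)=-s^{-2}+O(|s|^{-3})
\end{equation}
as $|s|\to\infty$ in $\re s\ge-\gamma/2$.

\begin{lemma}\label{lemResp}
Let $b=1+\xi$ with $|\xi|\le1/2$, and $\mu_t=\mu_0P^b_{0,t}$. Then
\begin{gather*}
\|\mu_t-\pi\|_2\le Ce^{-\gamma t}\|\mu_0-\pi\|_2+C\int_0^te^{-\gamma(t-\tau)}|\xi(\tau)|\,d\tau,\\
\bigl|\mu_t\iota-m-(\mu_0-\pi)P_t\iota+h*\xi(t)\bigr|\le C\int_0^te^{-\gamma(t-\tau)}|\xi(\tau)|\,\|\mu_\tau-\pi\|_2\,d\tau .
\end{gather*}
\end{lemma}
\begin{proof}
Up to time $t$, a path from $x$ stays in $[0,x+t]$, where ${\cal J}$ is bounded. Duhamel's formula therefore holds in both orders:
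\[
P^b_{0,t}-P_t=\int_0^t\xi(\tau)P_\tau{\cal J}P^b_{\tau,t}\,d\tau=\int_0^t\xi(\tau)P^b_{0,\tau}{\cal J}P_{t-\tau}\,d\tau .
\]
Integrate the first form against $\pi$ and use Lemma~\ref{lemHarris} to get the first bound. For the second bound, apply the second form to $\iota$, integrate against $\mu_0$ and write $\mu_\tau=\pi+(\mu_\tau-\pi)$. It remains to note that
\[
|{\cal J}P_t\iota(x)|=x|(\delta_{rx}-\delta_x)P_t\iota|\le Ce^{-\gamma t}(1+x^2),
\]
again by Lemma~\ref{lemHarris}. \qed
\end{proof}

\subsection*{Two energy inequalities}
Write $\tilde g(x)=g(rx)$. If $g=f'$, then $(\Omega f)'={\cal A}g$, where
\[
{\cal A}g(x)=g'(x)+x\bigl(r\tilde g(x)-g(x)\bigr)-\int_{rx}^xg(y)\,dy .
\]
From now on, functions inside an expectation are evaluated at $Y$. Weighted energies $\E[w(f')^2]$ are used by Monmarch\'e~\cite{M1}, who adds a multiple of the variance of $f$ to absorb the integral term of ${\cal A}$. For the weights $1$ and $x$, no such correction is needed.

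\begin{proposition}\label{propEnergy}
For every real $g\in{\cal S}$,
\[
-2\E[g{\cal A}g]\ge(1-r)^2\,\E[Y\tilde g^2]\qquad\text{and}\qquad -2\E[Yg{\cal A}g]\ge\frac{r(1-r)}2\,\E[g^2].
\]
\end{proposition}
\begin{proof}
Let $w(x)=1$ or $w(x)=x$. Relation~\eqref{inv} for $f=wg^2$ gives
\begin{multline}\label{energy}
-2\E[wg{\cal A}g]=\E[w'g^2]+\E\bigl[Y(wg^2+\tilde w\tilde g^2-2rwg\tilde g)\bigr]\\
+2\iint_{rx<y<x}w(x)g(x)g(y)\pi(x)\,dy\,dx .
\end{multline}
For $rx<y<x$, split the integral in~\eqref{inv} at $y/r$:
\[
\pi(x)=\int_x^{y/r}z\pi(z)\,dz+\nu(x,y),\qquad \nu(x,y)=\int_{y/r}^{x/r}z\pi(z)\,dz .
\]
The interval $[y/r,x/r]$ lies in both $[x,x/r]$ and $[y/r,y/r^2]$. Therefore
\begin{equation}\label{nu}
0\le\nu(x,y)\le\min\bigl(\pi(x),\pi(y/r)\bigr).
\end{equation}
Let $T_1+T_2$ be the corresponding splitting of the last term of~\eqref{energy}. The domain of integration of $T_1$ is $\{rz<y<x<z\}$. With $D_z(x)=\int_{rz}^xg(y)\,dy$, this gives
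\[
T_1=\int_0^\infty z\pi(z)\int_{rz}^zw(x)\,(D_z^2)'(x)\,dx\,dz .
\]

{\em The weight $w=1$.} Here $T_1\ge0$. By~\eqref{nu},
\begin{align*}
|T_2|&\le\iint_{rx<y<x}\bigl(g(x)^2\pi(x)+g(y)^2\pi(y/r)\bigr)\,dy\,dx\\
&=(1-r)\E[Yg^2]+r(1-r)\E[Y\tilde g^2].
\end{align*}
So~\eqref{energy} is at least $r\E[Y(g-\tilde g)^2]+(1-r)^2\E[Y\tilde g^2]$.

{\em The weight $w=x$.} The first two terms of~\eqref{energy} add up to
\begin{equation}\label{diag}
\E[g^2]+\E[Y^2(g-r\tilde g)^2]+r(1-r)\E[Y^2\tilde g^2].
\end{equation}
The inner integral in $T_1$ equals $zD_z(z)^2-\int_{rz}^zD_z(x)^2dx$. For $rz<x<z$ one has $x-rz\le(1-r)x$, so $D_z(x)^2\le(1-r)x\int_{rz}^xg(y)^2dy$. Using~\eqref{inv} twice,
\[
T_1\ge-(1-r)\int_0^\infty g(y)^2\int_y^{y/r}x\int_x^{x/r}z\pi(z)\,dz\,dx\,dy=-(1-r)\E[g^2].
\]
By~\eqref{nu},
\[
|T_2|\le\iint_{rx<y<x}x\,\pi(y/r)\Bigl(\frac{1+r}2\,g(x)^2+\frac2{1+r}\,g(y)^2\Bigr)dy\,dx .
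\]
Now $\int_{rx}^xx\pi(y/r)\,dy=r\int_x^{x/r}x\pi(z)\,dz\le r\pi(x)$, and $\int_y^{y/r}x\,dx=(1-r^2)(y/r)^2/2$. Hence
\[
|T_2|\le\frac{r(1+r)}2\,\E[g^2]+r(1-r)\E[Y^2\tilde g^2].
\]
Combine these bounds with~\eqref{diag}. The terms in $\E[Y^2\tilde g^2]$ cancel, and the coefficient of $\E[g^2]$ is $1-(1-r)-r(1+r)/2=r(1-r)/2$. \qed
\end{proof}

\subsection*{The quadrant property}
Let ${\cal Q}=\{z\in{\mathbb C}:\re z>0,\ \im z\le0\}$.

\begin{theorem}\label{thQ}
For every $r\in(0,1)$, if $\re s\ge0$ and $\im s\ge0$, then $G(s)\in{\cal Q}$.
\end{theorem}
\begin{proof}
For $\re s\ge0$, set $f_s=\int_0^\infty e^{-st}(P_t\iota-m)\,dt$. By Lemma~\ref{lemHarris}, $|f_s(x)|\le C(1+x)$. Conditioning on the first jump gives
\[
f_s(x)=\int_x^\infty e^{-s(y-x)-(y^2-x^2)/2}\bigl(y-m+yf_s(ry)\bigr)\,dy .
\]
So $f_s$ is continuous, then $C^1$, and it solves $sf_s-\Omega f_s=\iota-m$. This equation expresses $f_s'$ in terms of $f_s$, so $f_s\in{\cal S}$ by induction. The function $g=f_s'$ satisfies
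\begin{equation}\label{eqg}
sg-{\cal A}g=1,\qquad G(s)=-\pi{\cal J}f_s=\E[g].
\end{equation}
In particular $g\not\equiv0$. Multiply the first relation by $w\bar g$, with $w=1$ or $w=x$, and take the real part of the expectation:
\[
\re\E[wg]=\re(s)\,\E[w|g|^2]-\re\E[w\bar g{\cal A}g].
\]
This is positive by Proposition~\ref{propEnergy}, applied to $\re g$ and $\im g$. Thus $\re G(s)>0$ and $\re\E[Yg]>0$.

A direct computation gives $\Omega(xg)=g+x{\cal A}g+x\int_{rx}^xg$. The left-hand side has mean zero under $\pi$, and the last term has mean $\E[g]$ by~\eqref{inv}. So $\E[Y{\cal A}g]=-2G(s)$, and~\eqref{eqg} yields
\[
2G(s)=m-s\,\E[Yg].
\]
For $s=i\omega$ with $\omega\ge0$, it follows that $2\im G(i\omega)=-\omega\re\E[Yg]\le0$. The harmonic function $\im G$ also vanishes on $\R_+$ and at infinity. By the maximum principle, it is non-positive on the first quadrant. \qed
\end{proof}

The function $f_s$ is not constant. So, for each $s$ with $\re s\ge0$, there is a bounded real function $\chi$ such that
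\begin{equation}\label{chi}
\E[\chi]=0,\qquad \int_0^\infty e^{-st}(\chi\pi)P_t\iota\,dt=\E[\chi f_s]\ne0 .
\end{equation}
This will be used to choose initial states.

\section{A Stability Criterion}\label{secCrit}

Fix an initial state. For a c\`adl\`ag function $u$ with values in $\R_+^J$, let each class evolve by~\eqref{gen}, and denote the right-hand side of~\eqref{load} by $\Phi[u](t)$. Call $u$ a {\em $\delta$-solution} on $[0,T]$ if $|u-\Phi[u]|\le\delta$ on this interval. The mean-field load is a $0$-solution. The case $\delta>0$ will serve for finite networks.

Let $u^*$ solve~\eqref{fp}, and set
\[
\beta_k^*=\beta_k(u^*),\qquad\lambda_k=\sqrt{a_k\beta_k^*},\qquad q_k=p_k\sqrt{a_k/\beta^*_k}.
\]
For given $p_k$, the pair $(\lambda_k,q_k)$ ranges over $(0,\infty)^2$ when $(a_k,\beta_k^*)$ does. The {\em reduced units} of class $k$ are $1/\lambda_k$ for time and $\sqrt{a_k/\beta^*_k}$ for throughput. In these units a class $k$ connection is the process of Section~\ref{secOne}, with $\xi_k=\beta_k(u)/\beta_k^*-1$. An index $k$ on $\pi$, $P$, $h$ or $G$ refers to the value $r=r_k$. Lemma~\ref{lemResp} gives
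\begin{equation}\label{volt0}
\Phi[u]-u^*=e_0-\sum_kq_k\one_{R_k}\,\bigl(\lambda_kh_k(\lambda_k\,\cdot)\bigr)*\xi_k+\sum_kq_k\one_{R_k}\,\mathrm{rem}_k .
\end{equation}
Here $e_0(t)=\sum_kq_k\one_{R_k}(\mu_k(0)-\pi_k)P^k_{\lambda_kt}\iota$, with laws written in reduced units, and $\mathrm{rem}_k$ obeys the second bound of that lemma.

Define the matrix kernel
\[
{\cal K}(t)=\sum_kq_k\lambda_kh_k(\lambda_kt)\,\one_{R_k}\nabla\beta_k(u^*)^{T}/\beta_k^*,
\]
and let $\Delta(s)=\det(I+\widehat{\cal K}(s))$, where a hat denotes the Laplace transform. Decrease $\gamma$ so that it is a valid rate for all classes in the original time unit. By~\eqref{asym}, $\widehat{\cal K}(s)=O(1/|s|)$ in $\re s\ge-\gamma/2$, so $\Delta$ has finitely many zeros there.

The equation $v+{\cal K}*v=f$ has the solution $v=f+{\cal R}*f$, where $\widehat{\cal R}=(I+\widehat{\cal K})^{-1}-I$. Since $\widehat{\cal R}+\widehat{\cal K}=O(|s|^{-2})$, the line of integration in the inversion formula for ${\cal R}+{\cal K}$ can be moved slightly to the left of the imaginary axis. For some $0<\alpha<\gamma/4$, one gets
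\begin{equation}\label{res}
{\cal R}(t)=\sum_{\Delta(z)=0,\ \re z\ge0}\ \mathop{\rm Res}_{s=z}\ e^{st}(I+\widehat{\cal K}(s))^{-1}+O(e^{-2\alpha t}).
\end{equation}

\begin{proposition}\label{propCrit}
Let $d_0=d(\mu(0),\mu^*)$.
\begin{itemize}
\item[(a)] If $\Delta$ has no zero in $\re s\ge0$, the equilibrium is locally exponentially stable. Moreover, if $d_0$ and $\delta$ are small enough, every $\delta$-solution on $[0,T]$ satisfies $|u-u^*|\le C(d_0+\delta)$, with constants independent of $T$.
\item[(b)] If $\Delta$ has a zero in $\re s>0$, the equilibrium is unstable.
\end{itemize}
\end{proposition}
\begin{proof}
Let $u$ be the mean-field load and $v=u-u^*$. Suppose that $d_0\le\delta_0$ and that $|v|\le\delta_0$ on $[0,T)$, with $\delta_0$ small. By Lemma~\ref{lemResp}, all the laws stay within $O(\delta_0)$ of equilibrium. Since the $\beta_k$ are $C^1$, Relation~\eqref{volt0} becomes, on $[0,T]$,
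\begin{equation}\label{volt}
v+{\cal K}*v=e_0+e_1,\qquad |e_1(t)|\le\epsilon\int_0^te^{-\gamma(t-\tau)}|v(\tau)|\,d\tau,
\end{equation}
where $\epsilon\to0$ as $\delta_0\to0$. Also $|e_0(t)|\le Cd_0e^{-\gamma t}$.

(a) By~\eqref{res}, the quantity $S=\sup_{t\le T}e^{\alpha t}|v(t)|$ satisfies $S\le Cd_0+C\epsilon S$. Fix $\delta_0$ with $C\epsilon\le1/2$, so that $S\le2Cd_0$. If $d_0$ is small, $|v|$ can thus never reach $\delta_0$, and the bound holds for all $T$. The first bound of Lemma~\ref{lemResp} transfers it to the laws. For a $\delta$-solution, \eqref{volt} has an additional term bounded by $\delta$, and the same argument applies without the weight $e^{\alpha t}$.

(b) Let $\Delta(s_0)=0$ with $\re s_0>0$, and let ${\mathbf y}\neq0$ be a row vector with ${\mathbf y}=-{\mathbf y}\widehat{\cal K}(s_0)$. Then ${\mathbf y}\one_{R_k}\ne0$ for some $k$. Start this class from $(1+\eta\chi)\pi_k$, with $\chi$ given by~\eqref{chi} at $s_0/\lambda_k$ and $\eta>0$ small. Start the other classes at equilibrium. Then $d_0\le C\eta$ and $|{\mathbf y}\widehat e_0(s_0)|=c\eta$ with $c>0$.

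Suppose that $|v|\le\delta_0$ at all times. Choose $a\in(0,\re s_0)$ such that $\Delta$ has no zero on $\re s=a$, and let $\|\cdot\|$ be the norm of $L^2(e^{-2at}dt)$. By Plancherel's theorem and~\eqref{volt},
\[
\|v\|\le C\eta+C\|e_1\|,\qquad \|e_1\|\le C\epsilon\|v\|<\infty .
\]
For small $\epsilon$ it follows that $|\widehat e_1(s_0)|\le C\|e_1\|\le C\epsilon\eta$. But the transform of~\eqref{volt} at $s_0$ gives ${\mathbf y}\widehat e_0(s_0)=-{\mathbf y}\widehat e_1(s_0)$, so $c\le C\epsilon$. This is false when $\delta_0$ is small enough, independently of $\eta$. \qed
\end{proof}

\section{Linear and star topologies}\label{secLin}

Two nodes are {\em twins} if they belong to the same routes.

\begin{proposition}\label{propLin}
Let ${\cal T}$ be linear or a star, and let $g_{Rj}\in{\cal Q}\cup\{0\}$ for $j\in R\in{\cal T}$. Then $v=0$ is the only complex solution of
\begin{equation}\label{syst}
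v=\sum_{R\in{\cal T}}y_R\one_R,\qquad y_R=-\sum_{j\in R}g_{Rj}v_j .
\end{equation}
\end{proposition}
\begin{proof}
A solution takes equal values at twins, and ${\cal Q}\cup\{0\}$ is stable under addition. So twins may be merged. The only other fact needed is that the quotient of two elements of ${\cal Q}$ has a positive real part.

In the linear case, the routes are now the full route $L$ and some singletons. Put $g_j=g_{\{j\}j}$, or $g_j=0$ if $\{j\}$ is not a route other than $L$. Then $v_j=y_L/(1+g_j)$, so that
\[
y_L\Bigl(1+\sum_j\frac{g_{Lj}}{1+g_j}\Bigr)=0 .
\]
The bracket has real part at least $1$. Hence $y_L=0$ and $v=0$.

In a star, the routes are now pairs $R(j)=\{0,j\}$ and possibly $\{0\}$, where $0$ denotes the common node. One has $v_j=y_{R(j)}=-g_{R(j)0}\,v_0/(1+g_{R(j)j})$, so that
\[
v_0\Bigl(1+g_{\{0\}0}+\sum_{j\ne0}\frac{g_{R(j)0}}{1+g_{R(j)j}}\Bigr)=0,
\]
with $g_{\{0\}0}=0$ if $\{0\}$ is not a route. The conclusion is the same. \qed
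\end{proof}

\begin{proof}[of Theorem~\ref{thMain}(a)]
The difference of two solutions of~\eqref{fp} satisfies~\eqref{syst} with real coefficients $g_{Rj}\ge0$. These are obtained by integrating $-\sum_{k:R_k=R}\partial_j\phi_k$ along the segment joining the two solutions. So the equilibrium is unique.

If $\re s\ge0$ and $\im s\ge0$, a vector in the kernel of $I+\widehat{\cal K}(s)$ satisfies~\eqref{syst} with
\[
g_{Rj}=\sum_{k:R_k=R}q_k\,G_k(s/\lambda_k)\,\partial_j\beta_k(u^*)/\beta_k^* .
\]
These numbers are in ${\cal Q}\cup\{0\}$ by Theorem~\ref{thQ}. Hence $\Delta(s)\ne0$, and the same holds at $\bar s$ by conjugation. Proposition~\ref{propCrit}(a) applies. \qed
\end{proof}

\begin{remark}
Instability requires classes which weight the nodes differently. Suppose that $\nabla\beta_k(u^*)=c_kD\one_{R_k}$, with $c_k\ge0$ and one diagonal matrix $D\ge0$, as for the two special forms of loss rates mentioned in~\cite{GRV}. Multiply $(I+\widehat{\cal K}(s))v=0$ by $\bar v^TD$ and take real parts. For $\re s\ge0$ this gives $Dv=0$, hence $v=0$, on any topology.
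\end{remark}

\section{Trees, rings and other topologies}\label{secOther}

\subsection*{Four patterns}
A topology {\em contains} a pattern if there are three nodes, labelled $1,2,3$, and three routes whose intersections with $\{1,2,3\}$ are the sets of the pattern. Writing $12$ for $\{1,2\}$ and so on, the patterns are
\begin{align*}
&\text{chain: }1,\ 12,\ 123; &&\text{path: }1,\ 12,\ 23;\\
&\text{triangle: }12,\ 23,\ 13; &&\text{domino: }12,\ 23,\ 123 .
\end{align*}

\begin{proposition}\label{propPat}
A connected topology that contains none of these patterns is linear or a star.
\end{proposition}
\begin{proof}
Merging twins affects neither the assumption nor the conclusion, so suppose that there are none. Assume that two nodes $x,x'$ both lie on two routes $R,R'$. Up to symmetry, some route $R''$ contains $x$ but not $x'$, and some node $x''$ is in $R$ but not in $R'$. On $\{x,x',x''\}$ these three routes form a domino if $x''\in R''$, and a chain otherwise. So the incidence graph has no cycle of length $4$.

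A shortest cycle has no chord. If its length is $6$, it is the triangle. If it is longer, six consecutive vertices form the path pattern. The incidence graph is therefore a tree with no path on six vertices, and all its vertices are within distance $2$ of some vertex. If that vertex is a route, it contains all nodes and the other routes are singletons. If it is a node, it lies on all routes and every other node lies on only one. \qed
\end{proof}

\subsection*{A critical linear system}
Fix $r$ and a pattern. The active classes of the construction are described by triples $(R,j,g)$: the class has the route $R$ of the pattern and reacts only to node $j$, with gain $g$. A class is either fast or slow, and one slow class has a variable gain $\theta>0$.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
 & fast classes & slow classes\\
\hline
chain & $(123,1,9)$ & $(1,1,1)$, $(12,2,1)$, $(123,3,\theta)$\\
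path & $(12,1,5)$, $(23,2,5)$ & $(1,1,1)$, $(23,3,1)$, $(12,2,\theta)$\\
triangle & $(12,1,2)$, $(23,2,2)$, $(13,3,2)$ & $(13,1,1)$, $(12,2,1)$, $(23,3,\theta)$\\
domino & $(123,2,5/2)$ & $(12,1,1)$, $(123,1,1)$, $(12,2,1)$, $(23,3,\theta)$\\
\hline
\end{tabular}
\end{center}
To a triple, associate the $3\times3$ matrix whose column $j$ is $g\one_R$ and whose other columns vanish. Let $\Gamma$ be the sum of these matrices over the fast classes, and $F_\theta$ the sum over the slow classes. Put
\[
Q_\theta(s)=\det\bigl(s(I+\Gamma)+F_\theta\bigr)=c_3s^3+c_2s^2+c_1s+c_0 .
\]
Expanding the determinants gives the following values.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
 & $(c_3,c_2,c_1,c_0)$ & $c_1c_2-c_0c_3$ & spectrum of $\Gamma$\\
\hline
chain & $(10,\ \theta+2,\ 2\theta+1,\ \theta)$ & $2\theta^2-5\theta+2$ & $9,\ 0,\ 0$\\
path & $(36,\ \theta+12,\ 2\theta+1,\ \theta)$ & $2\theta^2-11\theta+12$ & $5,\ 5,\ 0$\\
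triangle & $(35,\ 3\theta+6,\ 2\theta+1,\ 2\theta)$ & $6\theta^2-55\theta+6$ & $4,\ 1\pm i\sqrt3$\\
domino & $(7/2,\ \theta+3,\ \theta/2,\ \theta)$ & $\theta(\theta-4)/2$ & $5/2,\ 0,\ 0$\\
\hline
\end{tabular}
\end{center}
In each case $c_1c_2-c_0c_3$ has a simple zero $\theta_0>0$. There $Q_{\theta_0}(s)=(c_3s+c_2)(s^2+\omega_0^2)$, with $\omega_0=\sqrt{c_1/c_3}$. Since
\[
Q_\theta(i\omega)=(c_0-c_2\omega^2)+i\omega(c_1-c_3\omega^2)
\]
and the zero $\theta_0$ is simple, the map $(\omega,\theta)\mapsto Q_\theta(i\omega)$ has an invertible real Jacobian at $(\omega_0,\theta_0)$.

For $\kappa>0$, consider the kernel
\begin{equation}\label{kern}
{\cal K}_\theta(t)=\frac{h(t/\kappa)}{\kappa G(0)}\,\Gamma+h(\kappa t)F_\theta,\qquad \Delta_\theta=\det(I+\widehat{\cal K}_\theta).
\end{equation}

\begin{proposition}\label{propHopf}
There are $\kappa,\theta,\omega>0$ such that the zeros of $\Delta_\theta$ in $\re s\ge0$ are exactly $\pm i\omega$ and are simple, and such that the derivative $c$ of the zero $i\omega$ with respect to $\theta$ satisfies $\re c\ne0$.
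\end{proposition}
\begin{proof}
All estimates are in $\re s\ge0$, where $\re G>0$ by Theorem~\ref{thQ}. Set $\sigma(s)=\kappa/G(s/\kappa)$ and $\zeta(s)=G(\kappa s)/G(0)$. Then $\Delta_\theta$ has the same zeros as
\[
Q^\kappa_\theta=\sigma^3\Delta_\theta=\det\bigl(\sigma(I+\zeta\Gamma)+F_\theta\bigr).
\]
By~\eqref{asym}, $1/G(s)-s$ is bounded, so $|\sigma(s)-s|\le C\kappa$. The values of $\zeta$ lie in a fixed compact subset of the closed right half-plane. The non-zero eigenvalues of $\Gamma$ have positive real parts, so $(I+\zeta\Gamma)^{-1}$ is uniformly bounded. Consequently the zeros of $Q^\kappa_\theta$ stay in a bounded set, for $\kappa\le1$ and $\theta$ near $\theta_0$.

Let $\kappa\to0$. Then $Q^\kappa_\theta(s)\to Q_\theta(s)$ uniformly for bounded $(s,\theta)$. Away from $s=0$ the first derivatives converge too, because $\zeta'\to0$ and, by~\eqref{asym}, $\sigma'\to1$. By the inverse function theorem, $(\omega,\theta)\mapsto Q^\kappa_\theta(i\omega)$ has a zero $(\omega,\theta)$, tending to $(\omega_0,\theta_0)$, at which its Jacobian is invertible. Invertibility means that $\partial_sQ^\kappa_\theta\ne0$ and that $c=-\partial_\theta Q^\kappa_\theta/\partial_sQ^\kappa_\theta$ has a non-zero real part.

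For this $\theta$ and small $\kappa$, all the zeros lie in two small half-discs centred at $\pm i\omega_0$. On each of these convex sets $\partial_sQ^\kappa_\theta$ is close to a non-zero constant, so $Q^\kappa_\theta$ is injective there. Thus $\pm i\omega$ are the only zeros. \qed
\end{proof}

\subsection*{Coexisting oscillations}
The following proposition, together with Proposition~\ref{propPat}, proves Theorem~\ref{thMain}(b).

\begin{proposition}\label{propOsc}
If ${\cal T}$ contains one of the four patterns, the conclusion of Theorem~\ref{thMain}(b) holds. Moreover there is $\delta>0$ such that, for initial states in $O_l$, every $\delta$-solution on an interval $[0,T]$ satisfies~\eqref{osc} up to time $T$.
\end{proposition}
\begin{proof}
Fix $\kappa,\theta,\omega,c$ as in Proposition~\ref{propHopf}. Call the class with gain $\theta$ {\em distinguished}. Let $j$ be its node and ${\mathbf b}\in\R^3$ the indicator of its route, and write $h_\kappa(t)=h(\kappa t)$. Three constants $M$, $\varepsilon$, $\eta$ will be chosen, in this order.

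{\em Step 1: the critical mode.} The zero $i\omega$ is simple, so the residue of $(I+\widehat{\cal K}_\theta)^{-1}$ at $i\omega$ has rank one. Write it as ${\mathbf x}{\mathbf y}$, with ${\mathbf x}$ a column and ${\mathbf y}$ a row. The formula for the derivative of a determinant gives
\[
c=-\widehat{h_\kappa}(i\omega)\,{\mathbf x}_j\,{\mathbf y}{\mathbf b}.
\]
Hence ${\mathbf y}{\mathbf b}\ne0$, and one can normalize so that ${\mathbf x}_j=1$. By~\eqref{res}, the resolvent of ${\cal K}_\theta$ is ${\cal R}(t)=2\re(e^{i\omega t}{\mathbf x}{\mathbf y})+O(e^{-2\alpha t})$. For a real, exponentially decaying $f$, and after decreasing $\alpha$ if needed, this gives
\begin{equation}\label{free}
(f+{\cal R}*f)(t)=2\re\bigl(e^{i\omega t}{\mathbf x}\,{\mathbf y}\widehat f(i\omega)\bigr)+O(e^{-\alpha t}).
\end{equation}
Take $\chi$ from~\eqref{chi} at $s=i\omega/\kappa$. For $1\le l\le n$, define
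\[
E_l(t)=\kappa^{-1}H_l\,\bigl((\chi\pi)P_{\kappa t}\iota\bigr)\,{\mathbf b},
\]
with $H_l>0$ chosen so that $|2{\mathbf y}\widehat E_l(i\omega)|=l$. Let $C_0e^{-\alpha t}$ bound the remainder in~\eqref{free} for all the $E_l$, and put $M=(n+1)|{\mathbf x}|+C_0+1$.

{\em Step 2: the non-linearity.} The odd polynomial
\[
A(\rho)=\rho\prod_{i=2}^{2n}\bigl(i^2/4-\rho^2\bigr)
\]
satisfies $A'(0)>0$, and $A(l)=0$, $A'(l)<0$ for $l=1,\ldots,n$. Matching coefficients, one finds an odd polynomial $\Psi$ such that
\begin{equation}\label{avg}
\frac{\re c}{\pi}\int_0^{2\pi}\Psi(\rho\cos\varphi)\cos\varphi\,d\varphi=A(\rho).
\end{equation}
In particular $\re(c)\Psi'(0)=A'(0)>0$.

For an active class $k$ with gain $g$, set $\psi_k(x)=gx$ on $[-M,M]$. For the distinguished class, set instead $\psi_k(x)=\theta x+\varepsilon\Psi(x)$. For small $\varepsilon$ these functions have positive derivatives on $[-M,M]$. Extend them to bounded, Lipschitz, non-decreasing $C^1$ functions on $\R$.

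{\em Step 3: the network.} Put each active class on a route of ${\cal T}$ with the required intersection with $\{1,2,3\}$. Put one class with a constant loss function on every other route. Take equal proportions $p_k$, and choose $a_k$, $\beta_k^*$ so that
\[
(\lambda_k,q_k)=\Bigl(\frac1\kappa,\frac1{\eta G(0)}\Bigr),\qquad\Bigl(\kappa,\frac1{\eta\kappa}\Bigr),\qquad(1,1)
\]
for the fast, the slow and the other classes respectively. Let $u^*=m\sum_kq_k\one_{R_k}$. For an active class with node $j_k$, define
\[
\beta_k(u)=\beta_k^*\bigl(1+\eta\psi_k(u_{j_k}-u^*_{j_k})\bigr).
\]
For small $\eta$ this is a network on ${\cal T}$, with one or two classes on each route, and $u^*$ solves~\eqref{fp}.

Only the columns $1,2,3$ of its kernel are non-zero, and by~\eqref{kern} its function $\Delta$ is $\Delta_{\theta+\varepsilon\Psi'(0)}$. This function has a zero at $i\omega+\varepsilon c\Psi'(0)+O(\varepsilon^2)$, whose real part is positive for small $\varepsilon$. By Proposition~\ref{propCrit}(b), the equilibrium is unstable.

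{\em Step 4: the initial states.} Consider the state in which the distinguished class has law $(1+\eta H_l\chi)\pi$ and the others have law $\pi$, in reduced units. Let $O_l$ be the open ball of radius $\eta^2$ around it, in the same units.

Take an initial state in $O_l$ and any function $u$. Then $\xi_k=O(\eta)$. By Lemma~\ref{lemResp}, all laws stay within $O(\eta)$ of $\pi$, and $\mathrm{rem}_k=O(\eta^2)$. So $q_k\mathrm{rem}_k=O(\eta)$, and $e_0=E_l+O(\eta)$ on the three nodes. These bounds are uniform in time. Choose $\eta$ so small that these errors add up to at most $\varepsilon^2$, and let $\delta=\varepsilon^2$.

Let $u$ be a $\delta$-solution, and let $v$ be the restriction of $u-u^*$ to the three nodes. Up to and including the first time at which $|v|$ exceeds $M$, Relation~\eqref{volt0} reads
\[
v+{\cal K}_\theta*v=E_l-\varepsilon\,\bigl(h_\kappa*\Psi(v_j)\bigr)\,{\mathbf b}+e,\qquad|e|\le2\varepsilon^2 .
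\]

{\em Step 5: averaging.} Solve this equation with the resolvent, and apply~\eqref{free} to $E_l$ and to $h_\kappa{\mathbf b}$. One obtains
\begin{equation}\label{vZ}
|v(t)-\re(Z(t){\mathbf x})|\le C_0e^{-\alpha t}+O(\varepsilon),
\end{equation}
where $Z$ is defined by
\[
Z'=i\omega Z+2\varepsilon c\,\Psi(v_j)+2{\mathbf y}e,\qquad Z(0)=2{\mathbf y}\widehat E_l(i\omega).
\]
Here and below, the constants do not depend on $\varepsilon$, $\eta$ or $t$. Write $Z=\rho e^{i\varphi}$, so that $\rho(0)=l$. While $|\rho-l|\le1/2$, Relation~\eqref{vZ} and ${\mathbf x}_j=1$ give
\[
\varphi'=\omega+O(\varepsilon),\qquad \rho'=\varepsilon B(\rho,\varphi)+O(\varepsilon^2+\varepsilon e^{-\alpha t}),
\]
with $B(\rho,\varphi)=2\re(ce^{-i\varphi})\Psi(\rho\cos\varphi)$. By~\eqref{avg}, the mean of $B$ over $\varphi$ is $A(\rho)$. So there is a smooth function $S(\rho,\varphi)$, periodic in $\varphi$, with $\omega\,\partial_\varphi S=B-A$. The variable $\bar\rho=\rho-\varepsilon S(\rho,\varphi)$ satisfies
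\[
\bar\rho\,'=\varepsilon A(\bar\rho)+O(\varepsilon^2+\varepsilon e^{-\alpha t}),\qquad\bar\rho(0)=l+O(\varepsilon).
\]
Since $A(l)=0$ and $A'(l)<0$, there is $a>0$ such that
\[
|\bar\rho-l|'\le-a\varepsilon|\bar\rho-l|+C\varepsilon^2+C\varepsilon e^{-\alpha t}
\]
while $\bar\rho$ is in a fixed neighbourhood of $l$. Gronwall's lemma gives $\bar\rho-l=O(\varepsilon)$, uniformly in time.

For small $\varepsilon$, the variables $\rho$ and $\bar\rho$ therefore never leave the ranges considered. By~\eqref{vZ}, $|v|\le M-1/2$, so $|v|$ never exceeds $M$ and the estimates hold on the whole interval. Finally
\[
|v_j(t)-l\cos\varphi(t)|\le C_0e^{-\alpha t}+O(\varepsilon),
\]
which gives~\eqref{osc} for small $\varepsilon$ and large $t_0$. \qed
\end{proof}

\subsection*{Trees and rings}
\begin{corollary}
In each of the following cases, the network of Proposition~\ref{propOsc} can be built with the stated number of classes, and Equation~\eqref{fp} has a unique solution.
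\begin{itemize}
\item[(i)] A rooted tree having a branch of at least four nodes, root included, with exactly one class on each path from the root.
\item[(ii)] A ring of $J\ge3$ nodes, with at most two classes on each pair of consecutive nodes.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), let $1,2,3,4$ be the first nodes of the branch. The routes ending at these nodes meet $\{1,2,3\}$ in $1$, $12$, $123$ and $123$. So the four active classes of the chain can be put on four different routes. The ring contains the triangle if $J=3$ and the path if $J\ge4$.

Uniqueness is proved in~\cite[Sections~3 and~5]{GRV} for one class per route and positive, continuous, non-decreasing loss functions. This covers two classes on a route, since they enter~\eqref{fp} only through the sum of their functions $\phi_k$, which is again of the same form. \qed
\end{proof}

The second class is needed on the ring. With one class per route, System~\eqref{syst} takes the form $(1/G_k+c_k+c_k')y_k+c_ky_{k-1}+c'_ky_{k+1}=0$, with $c_k,c_k'\ge0$. Since $\re G_k>0$, it is strictly diagonally dominant, and the equilibrium is locally stable.

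\section{Finite networks}\label{secFinite}

\begin{proposition}\label{propFinite}
Suppose that the functions $\beta_k$ are bounded and that the connections start independently, with laws given by a state. For each $\delta>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the load $U^N$ is a $\delta$-solution on $[0,e^{cN}]$.
\end{proposition}
\begin{proof}
Fix a class, in units where $a_k=1$. Let $X_1,\ldots,X_n$ be its connections, $\bar X$ their average and $\mu$ their initial law. Their common loss coefficient $b(t)\in[b_-,b_+]$ is random. Put $y(t)=\mu P^b_{0,t}\iota$, where the deterministic kernel is evaluated at the realized path $b$. By~\eqref{lyap}, $y\le M-1$ for a constant $M$. Since $N_k/N\to p_k$, it is enough to show, for given $\epsilon\in(0,1/4)$, that $|\bar X-y|\le4\epsilon$ on $[0,e^{cn}]$ outside an event of exponentially small probability. An integer $T$ and then a level $L$ will be chosen large.

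{\em Step 1: connections starting below $L$.} Let ${\cal B}$ be the set of Lipschitz functions $B$ on $[0,T+1]$ with $B(0)=0$ and slopes in $[b_-,b_+]$. It is compact for the uniform norm. Given a unit Poisson process on $\R_+^2$, let $X(x,B,\cdot)$ start at $x$, grow at rate $1$, and be multiplied by $r$ at time $t$ whenever there is a point $(B(t),z)$ with $z\le X(t-)$. Its mean at time $t$ is $P^{B'}_{0,t}\iota(x)$. By a random time change~\cite[Chapter~6]{EK}, the network can be constructed so that $X_i(t)=X_i(x_i,B,t)$, with independent Poisson processes, $x_i=X_i(0)$ and $B(t)=\int_0^tb$.

On $[0,L]\times{\cal B}\times[0,T+1]$ the function $X$ is bounded by $L+T+1$. At any given $(x,B,t)$ it is almost surely continuous. Indeed, only finitely many Poisson points matter, and almost surely none has first coordinate $B(t)$ or gives equality in the jump condition. By dominated convergence and compactness, ${\cal B}\times[0,T+1]$ can be covered by finitely many sets ${\cal C}$ such that
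\[
\E\Bigl[\sup_{\cal C}X(x,\cdot)-\inf_{\cal C}X(x,\cdot)\Bigr]\le\epsilon/2\qquad\text{for all }x\le L .
\]
Apply Hoeffding's inequality to these suprema and infima. The resulting bound holds for all $B$ at once, hence for the realized one. So, for any initial configuration, with probability at least $1-Ce^{-c'n}$,
\begin{equation}\label{small}
\Bigl|\frac1n\sum_{i:\,x_i\le L}\bigl(X_i(t)-P^b_{0,t}\iota(x_i)\bigr)\Bigr|\le\epsilon,\qquad t\le T+1 .
\end{equation}

When the $x_i$ are independent with law $\mu$, the same argument compares $n^{-1}\sum_{x_i\le L}X_i(t)$ with $\int_{[0,L]}P^b_{0,t}\iota\,d\mu$. The remaining connections contribute at most $n^{-1}\sum_{x_i>L}(x_i+T+1)$ to $\bar X$, and at most the mean of this sum to $y$. For large $L$, Cram\'er's bound then shows that $|\bar X-y|\le4\epsilon$ on $[0,T+1]$, outside an event of exponentially small probability.

{\em Step 2: connections starting above $L$.} Consider any initial configuration with $\bar X(0)\le M$. Let $I=\{i:x_i>L\}$, so that $|I|\le nM/L$, and let $S=\sum_{i\in I}X_i$. There are $C_1,c_1>0$ such that $1-b_-x(1-e^{-(1-r)x})\le C_1-c_1x$ for all $x\ge0$. Consequently
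\[
\exp\Bigl(S(t)-S(0)+\int_0^t\bigl(c_1S(\tau)-C_1|I|\bigr)d\tau\Bigr)
\]
is a supermartingale. With probability at least $1-e^{-n}$, one has therefore
\[
c_1\int_0^TS(\tau)\,d\tau\le(M+1)n+C_1|I|T .
\]
For $\tau\le T\le t\le T+1$, one has $S(t)\le S(\tau)+(T+1)|I|$. Averaging over $\tau$ gives $S(t)/n\le C/T+CT/L$. By~\eqref{lyap}, for the same $t$,
\[
\frac1n\sum_{i\in I}P^b_{0,t}\iota(x_i)\le Ce^{-T}+C/L .
\]
In these two bounds $C$ does not depend on $T$ or $L$. Both are below $\epsilon$ if $T$ and then $L$ are large.

{\em Step 3: iteration.} Let $\tau$ be an integer time at which $\bar X(\tau)\le M$, and let $\nu$ be the empirical distribution of the class at that time. By the Markov property, \eqref{small} and Step~2,
\[
|\bar X(t)-\nu P^b_{\tau,t}\iota|\le3\epsilon,\qquad \tau+T\le t\le\tau+T+1,
\]
outside an event of conditional probability at most $Ce^{-c'n}$. By Lemma~\ref{lemHarris}, for the same $t$ and large $T$,
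\[
|\nu P^b_{\tau,t}\iota-y(t)|\le Ce^{-\gamma T}\|\nu-\mu P^b_{0,\tau}\|_1\le2C(M+1)e^{-\gamma T}\le\epsilon .
\]
Since $|\bar X-y|\le4\epsilon$ implies $\bar X\le M$, this bound propagates by induction from $[0,T+1]$ to all later unit intervals, unless one of the exceptional events occurs. A union bound over $\tau\le e^{c'n/2}$ and over the classes completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thFinite}]
In case (b) the loss functions are bounded, so Propositions~\ref{propFinite} and~\ref{propOsc} give the result. In case (a), modify the $\beta_k$ outside a neighbourhood of $u^*$ so that they become bounded. By Propositions~\ref{propFinite} and~\ref{propCrit}(a), with the required probability, the load of the modified network stays in this neighbourhood and within $\epsilon$ of $u^*$ up to time $e^{cN}$. The two networks have the same law until the load leaves this neighbourhood. \qed
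\end{proof}

\end{document}
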